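# Dueling Bandits with Hereditary Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dueling bandit problem, the Borda score of an arm is its chance of beating a random opponent. Estimating each score separately ranks $n$ arms to accuracy $\epsilon$ with $O(\epsilon^{-2}n\log n)$ duels. This paper asks which structural assumptions on the preference matrix allow one to do better, and by how much. We answer for every *hereditary* assumption, meaning one that survives the removal of arms, when preference probabilities are bounded away from 0 and 1. For large $n$ and error probability $1/n$, only three nontrivial rates occur. The optimal number of duels is $n\log n$ times $\epsilon^{-2}$ (along a sequence of accuracies tending to zero), times $\epsilon^{-1}$, or times a constant. Three explicit families of submatrices decide which rate applies, and the bounds match up to constant factors. For assumptions invariant under reversing all preferences, the same trichotomy governs finding the Borda winner among given contenders. For matrices with finitely many possible entries, we also give a polynomial-time algorithm that exploits the structure without being told the assumption.

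## 1 INTRODUCTION

A dueling bandit algorithm learns about $n$ arms through noisy comparisons of pairs (Yue et al., 2012). The Borda criterion values an arm by its probability of beating a uniformly random opponent. This suggests a simple strategy, the *Borda reduction*: duel each arm against random opponents and treat the results as rewards in an ordinary bandit problem.

Jamieson et al. (2015) showed that without assumptions this strategy is essentially optimal for finding the Borda winner. They also showed that structure can help. Their argument rests on two matrices with nearly equal Borda gaps. In the first, $P_1$, the winner has a large advantage over the runner-up against one opponent. In the second, $P_2$, it has a tiny advantage against all opponents. When the matrix is known up to relabeling, $P_1$ is much easier than $P_2$, and this led them to a sparsity assumption.

Later work has examined assumptions one at a time. Parametric models save at most logarithmic factors (Heckel et al., 2019), while monotonicity gives large savings on some instances (Saad et al., 2023). To our knowledge, there has been no general description of which assumptions help or what savings are possible.

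We give such a description for all assumptions that remain true when some arms withdraw. These include parametric models, transitivity conditions, low rank, latent attribute models, and every condition defined by forbidden submatrices. Only three things turn out to obstruct a fast algorithm: many-armed versions of $P_1$ and $P_2$, and the presence of arbitrary two-valued patterns.

This paper makes the following contributions.

- **A trichotomy.** Under every nondegenerate hereditary assumption, the cost of Borda ranking scales as $\epsilon^{-2}$, $\epsilon^{-1}$ or $1$ (Theorem 3). An assumption that gives $o(\epsilon^{-2})$ therefore gives $O(\epsilon^{-1})$, and one that gives $o(\epsilon^{-1})$ gives $O(1)$.
- **A criterion for the rate,** in terms of three families of submatrices, with lower bounds and a matching algorithm (Theorems 1 and 2).
- **Consequences for the Borda winner.** Outside the hardest case, the usual sum of inverse squared gaps is replaced by a sum of inverse gaps (Corollary 1).
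- **A non-asymptotic, polynomial-time algorithm** for finite-valued matrices, which finds the structure by itself (Theorem 4).

## 2 PROBLEM SETUP

Fix $\kappa\in(0,1/2)$. A *preference matrix* $P$ has entries $p_{ij}\in[\kappa,1-\kappa]$ with $p_{ij}+p_{ji}=1$. Arm $i$ wins a duel against $j$ with probability $p_{ij}$, independently of the past. A duel of an arm with itself is a fair coin flip. The Borda scores and gaps are
$$s_i=\frac1n\sum_{j=1}^n p_{ij},\qquad \Delta_i=\max_j s_j-s_i .$$
Omitting the diagonal, as some authors do, multiplies every gap by $n/(n-1)$.

**Definition 1** (Hereditary class). A set $\mathcal C$ of preference matrices is *hereditary* if it is closed under relabeling and deleting arms. It is *reversible* if it is closed under transposition. It is *nondegenerate* if, for some $\sigma>0$, it contains arbitrarily large matrices in which two scores differ by at least $\sigma$.

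In a degenerate class every answer is acceptable once $n$ is large. We write $\overline{\mathcal C}$ for the closure of $\mathcal C$, taken separately in each dimension. It is again hereditary.

**Definition 2** (Sample complexity). An *$\epsilon$-ranking* is an ordering of the arms with $s_i\ge s_j-\epsilon$ whenever $i$ precedes $j$. Let $T_{\mathcal C}(n,\epsilon)$ be the minimax expected number of duels needed to find one with probability at least $1-1/n$, over the $n$-armed matrices in $\mathcal C$.

An *$\epsilon$-winner* of a set $A$ of contenders is an $i\in A$ with $s_i\ge\max_{j\in A}s_j-\epsilon$, where scores are taken against all $n$ arms. Let $W_{\mathcal C}(m,\epsilon)$ be the minimax expected number of duels needed to find one with probability at least $1-1/m$, given $A$ with $|A|=m$, in the worst case over $n\ge m$.

By Hoeffding's inequality, the Borda reduction gives $T_{\mathcal C}=O(\epsilon^{-2}n\log n)$ and $W_{\mathcal C}=O(\epsilon^{-2}m\log m)$; see also Falahatgar et al. (2017). Throughout, $c$ and $C$ are positive constants depending only on $\mathcal C$, and $B$ may also depend on $\epsilon$.

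Several ideas below come from other settings. Our sparse bump resembles the star number of Hanneke and Yang (2015). The leave-one-out argument in Appendix B follows Kane et al. (2017), and our screening test abandons uninteresting opponents early, as Lee and Valiant (2021) do with coins. Theorem 4 uses spanning trees of small Hamming weight (Chazelle and Welzl, 1989; Björklund and Lingas, 2001). Anand et al. (2025) use such trees for matrix-vector multiplication in hereditary classes of Boolean matrices.

## 3 MOTIVATION

### 3.1 Three Ways to Hide a Borda Gap

A *$\lambda$-chain* is a sequence of arms in which each beats every later one with probability $\lambda$. Take a chain whose members all perform identically against a set $U$ of further arms, and then perturb the middle member. Formally, given a preference matrix $H$ on $U$, define
$$Q_t(H,\lambda,\alpha;\,b_-,b_+,v)$$
to be the matrix on $\{-t,\dots,t\}\cup U$ that equals $H$ on $U$ and has
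$$\begin{aligned}
&p_{ij}=\lambda\quad(i<j,\ ij\ne0), && p_{iu}=\alpha\quad(i\neq0,\ u\in U),\\
&p_{0i}=\begin{cases}1-\lambda+b_-&i<0,\\ \lambda+b_+&i>0,\end{cases} && p_{0u}=\alpha+v(u)\quad(u\in U).
\end{aligned}$$

**Definition 3** (Obstructions).

1. $\mathcal C$ has a *dense bump of size* $a>0$ if there are $\lambda,\alpha,b_-,b_+,b_0$ with $\max(|b_-|,|b_+|,|b_0|)=a$ such that, for every $t$, some $H$ on $t$ arms satisfies
$$Q_t(H,\lambda,\alpha;b_-,b_+,b_0\mathbf 1_U)\in\overline{\mathcal C}.$$
2. $\mathcal C$ has a *sparse bump* if there are $\lambda,\alpha$ and $b\ne0$ such that, for every $t$, some $H$ on a disjoint union $U_1\cup\dots\cup U_t$ of $t$-element sets satisfies
$$Q_t(H,\lambda,\alpha;0,0,b\mathbf 1_{U_k})\in\overline{\mathcal C}\quad\text{for all }k\le t.$$
3. $\mathcal C$ *shatters* if there are $\alpha\ne\beta$ and $\lambda,\lambda'$ with the following property. For every rectangular array $Z$ with entries in $\{\alpha,\beta\}$, the class $\overline{\mathcal C}$ contains the matrix consisting of a $\lambda$-chain and a $\lambda'$-chain in which the first plays the second according to $Z$.

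A small dense bump is the analogue of $P_2$, and a sparse bump is the analogue of $P_1$. Shattering lets an advantage hide among the fluctuations of a random pattern.

**Definition 4** (Types). A hereditary class has *type I* if it shatters or has dense bumps of arbitrarily small size. Otherwise it has *type II* if it has a sparse bump, and *type III* if it does not.

### 3.2 Lower Bound

**Theorem 1.** Let $\mathcal C$ be hereditary. For every sufficiently small $\epsilon$ and all $n\ge n_0(\mathcal C,\epsilon)$:

- (a) a dense bump of size $a\ge4\epsilon$ forces $T_{\mathcal C}(n,\epsilon)\ge c\,a^{-2}n\log n$;
- (b) a sparse bump forces $T_{\mathcal C}(n,\epsilon)\ge c\,\epsilon^{-1}n\log n$;
- (c) shattering forces $T_{\mathcal C}(n,\epsilon)\ge c\,\epsilon^{-2}n\log n$.

If $\mathcal C$ is reversible, the same bounds hold for $W_{\mathcal C}(m,\epsilon)$ with $m$ in place of $n$. Moreover, every nondegenerate hereditary class has a dense bump.

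The proof is in Appendix A. The main work is the converse: a class that avoids these highly regular matrices admits a fast algorithm on *all* of its matrices.

## 4 ALGORITHM AND ANALYSIS

Let $\mathcal C$ have type II or III. Fix $a\in(0,1/4]$ such that $\mathcal C$ has no dense bump of size at most $a$.

The algorithm uses the absence of each obstruction in turn. Without shattering, almost every arm can be placed cheaply in the middle of a chain of nearly identical reference arms. Without small dense bumps, an arm in that position has, against almost every opponent, either nearly the reference probability or one that differs by more than $a$. Its difference from the reference can therefore be checked at constant precision. Without a sparse bump, one can also choose where to check, so that each probe has a constant chance of exposing a mismatch.

### 4.1 Certificates

A *template* is a tuple $(U,H,f,\lambda)$, where $U$ is a finite set, $H\in[0,1]^{U\times U}$, $f\in[0,1]^U$ and $\lambda\in[0,1]$. A vector $g\in[0,1]^U$ is *$t$-feasible* for it if some matrix in $\overline{\mathcal C}$ on $\{-t,\dots,t\}\cup U$, called a witness, satisfies:

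- $p_{0u}=g(u)$ for $u\in U$;
- $|p_{uu'}-H_{uu'}|\le1/t$ and $|p_{iu}-f(u)|\le 1/t$ for $u,u'\in U$ and $i\ne0$;
- for $i<j$, $|p_{ij}-\lambda|\le1/t$ if $ij\neq0$, and $|p_{ij}-\lambda|\le a$ if $ij=0$.

Feasibility becomes more restrictive as $t$ grows. Write $S(g)=\{u:|g(u)-f(u)|>a\}$.

**Lemma 1.** For each $\epsilon\in(0,a]$ there are an integer $t$ and a number $\rho\in[\epsilon,1]$ with the following property. Every template with $|U|\ge t/\epsilon$ has a distribution $w$ on $U$ such that, for all $t$-feasible $g$,
$$w(S(g))<\rho\quad\Longrightarrow\quad\frac1{|U|}\sum_{u\in U}|g(u)-f(u)|\le3\epsilon .$$
In type III, $\rho$ is bounded below by a positive constant independent of $\epsilon$.

The following test checks an arm $x$ against nominal values $f$, using opponents drawn from a distribution $\pi$.

> **Screen$(x,\pi,f,r,\ell)$.** Run $N=\lceil32\ell/r\rceil$ independent trials. In each, draw $u\sim\pi$ and duel $x$ against $u$ in batches of $\lceil32/a^2\rceil$. End the trial after the first batch at which its cumulative win rate is within $a/2$ of $f(u)$. If this has not happened after $J=\lceil\log(32/r)\rceil$ batches, end the trial with an alarm. Accept if there are fewer than $Nr/4$ alarms.

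### 4.2 The Algorithm

Take $t$ and $\rho$ from Lemma 1. Given a set $Y$ of arms and a finite grid $\Lambda\subset[0,1]$, a *frame* is a tuple
$$F=(\lambda;\,y_{-2t},\dots,y_{-1},y_1,\dots,y_{2t})$$
with $\lambda\in\Lambda$ and distinct $y_i\in Y$. Putting $y_0=x$, we measure how badly $x$ fits $F$ at opponent $u$ by
$$e(x,F,u)=\sum_{i<j}(p_{y_iy_j}-\lambda)^2+\sum_i(p_{y_iu}-p_{y_1u})^2 .$$
Let $e(x,F)$ be the average of this over all arms $u$. Each square has a bounded unbiased estimate, namely the product of two independent estimates of the difference being squared.

> **Algorithm 1: Match and Certify**
>
> Input: a set $A$ of $m$ arms, $\epsilon\le a$ and $\delta$. The constants $L,\Lambda,N_1,\zeta$ depend only on $\mathcal C$ and $\epsilon$, and are fixed in Appendix B.
>
> Let $\ell=\log(6m/\delta)$ and $M=\lceil(L+2t)/\epsilon+\ell/\epsilon^2\rceil$. If $m\le M$, go to line 4.
>
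> 1. **Match.** Draw a uniform $L$-subset $Y$ of $A$. For each $x\in A\setminus Y$, estimate every $e(x,F)$ from $N_1$ samples, and assign $x$ to a frame $F_x$ with the smallest estimate. Let $A_F=\{x:F_x=F\}$, and discard frames with $A_F=\emptyset$. Let $e_F(u)$ be the average of $e(x,F,u)$ over $x\in A_F$.
> 2. **Survey.** Draw a uniform $M$-subset $U_0$ of all arms. Estimate all entries among $U_0\cup Y$, and all $e_F(u)$ for $u\in U_0$, to within $\zeta$, with total failure probability at most $e^{-\ell}$. Put $U_F=\{u\in U_0\setminus Y:\widehat e_F(u)\le2\zeta\}$. Call $F$ *usable* if $|U_F|\ge(1-2\epsilon)M$.
> 3. **Certify.** For each usable $F$, put $f(u)=\widehat p_{y_1u}$ on $U_F$, and take $w$ from Lemma 1 for the template $(U_F,\widehat P|_{U_F},f,\lambda)$. Set $f(y_i)=1-\lambda$ for $i<0$ and $f(y_i)=\lambda$ for $i>0$. Let $\pi$ be the equal mixture of $w$ and the uniform distributions on $\{y_i:i<0\}$ and $\{y_i:i>0\}$. For each $x\in A_F\setminus U_0$, run Screen$(x,\pi,f,\rho/6,\ell)$. If it accepts, set $\widehat s_x=M^{-1}\sum_{u\in U_0}\widehat p_{y_1u}$.
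> 4. **Fall back.** Estimate each remaining score from $\lceil\ell/\epsilon^2\rceil$ duels against uniform opponents.

**Theorem 2.** Let $\mathcal C$ have type II or III, and let $P\in\mathcal C$. With probability at least $1-\delta$, Algorithm 1 achieves $|\widehat s_x-s_x|\le6\epsilon$ for all $x\in A$. Its expected number of duels is at most
$$C\,\frac{m\ell}{\rho}+B\,(m+\ell^3).$$

Run the algorithm at accuracy $\epsilon/12$ with $\delta=1/m$, and sort the estimates. The second term is then $o(m\log m)$. Together with Theorem 1 and the Borda reduction, this proves our main result.

**Theorem 3** (Trichotomy). Let $\mathcal C$ be a nondegenerate hereditary class. For every sufficiently small $\epsilon$ and all $n\ge n_0(\mathcal C,\epsilon)$,
$$c\,\frac{n\log n}{\epsilon^{k}}\le T_{\mathcal C}(n,\epsilon)\le C\,\frac{n\log n}{\epsilon^{k}},\qquad k=\begin{cases}2&\text{in type I},\\1&\text{in type II},\\0&\text{in type III}.\end{cases}$$
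For a type I class that does not shatter, the lower bound is asserted when $4\epsilon$ is the size of a dense bump, and hence along a sequence $\epsilon\to0$. If $\mathcal C$ is reversible, the same statements hold for $W_{\mathcal C}(m,\epsilon)$ with $m$ in place of $n$.

The restriction to a sequence cannot be removed. Suppose all duels are fair, except that one arm may beat all others with probability $1/2+a_j$ for some $j$, where $a_j$ decreases and $a_{j+1}/a_j\to0$. This class has type I. Yet at $\epsilon=a_{j+1}$, it suffices to run the Borda reduction at accuracy $a_j/3$.

Successive elimination (Even-Dar et al., 2006) turns Theorem 2 into a gap-dependent bound for the winner among all arms.

**Corollary 1.** If $\mathcal C$ does not have type I, an $\epsilon$-winner among all $n$ arms can be found with probability at least $1-1/n$ using an expected number of duels at most
$$C\log n\sum_{i=1}^n\frac1{\max(\Delta_i,\epsilon)}+Bn .$$

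### 4.3 Learning the Structure Online

Algorithm 1 must know $\mathcal C$, and $B$ comes from Ramsey and compactness arguments. Both drawbacks can be avoided when the entries take finitely many values. Let $h(i,j)$ be the fraction of arms $u$ with $p_{iu}\ne p_{ju}$, and let $\omega(P)$ be the weight of a minimum spanning tree of the arms under $h$.

**Theorem 4.** Suppose the entries of $P$ lie in a known finite set $\Sigma$ whose points are at least $\gamma$ apart. There is a polynomial-time algorithm that knows nothing else about $P$ and, with probability at least $1-\delta$, returns an $\epsilon$-ranking after
$$O\!\left(\gamma^{-2}\log^5(n/\delta)\left(\frac n\epsilon+\frac{\omega(P)}{\epsilon^2}\right)\right)$$
duels. If $P$ belongs to a hereditary class over $\Sigma$ that does not shatter, then $\omega(P)\le Cn^{1-1/d}$, where $C$ and $d$ depend only on the class.

For such classes the $1/\epsilon$ rate is reached, up to logarithms, as soon as $n\ge\epsilon^{-d}$. Jamieson et al. (2015) showed that structure cannot in general be discovered and exploited online. Their proof perturbs entries by small amounts, which a fixed set $\Sigma$ rules out.

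### 4.4 Scope

Theorem 3 fixes $\epsilon$ and lets $n$ grow, so it does not classify the regime of gaps of order $1/n$. Its threshold $n_0$ must depend on the class, since adding all matrices below a given size changes neither heredity nor type.

For the winner problem, the classification concerns the cost per contender. When all arms are contenders, the upper bounds still hold, but we do not prove matching lower bounds for every class. We do prove them when the bump raises a score in a matrix whose other entries all equal $1/2$.

## 5 EXAMPLES

**Continuous models.** A matrix is strongly stochastically transitive (SST) if its rows are totally ordered entrywise. Consider the Bradley–Terry model, the Thurstone model, SST, and the condition that $(p_{ij}-1/2)$ has rank at most $r$, for a fixed $r\geq 2$. For every small $a$, each allows one arm to beat all others with probability $1/2+a$ while all other duels are fair. So each has type I. For the parametric models this agrees with Heckel et al. (2019).

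**Finitely many preference strengths.** Restrict SST or bounded rank to a symmetric finite set $\Sigma$ containing $1/2$ and some $\beta>1/2$. Dense bumps then have size at least $\gamma$. Shattering is impossible, because it produces incomparable rows and unbounded rank. Both classes allow one arm to beat an arbitrary block with probability $\beta$ while all other duels are fair, which gives a sparse bump. Both have type II, so ranking and finding the winner among all arms each cost $\Theta(\epsilon^{-1}n\log n)$.

**Attribute models.** Give each arm $k$ real attributes, and let $p_{ij}$ be a fixed function of the signs of the $k$ attribute differences. This includes noisy majority rule with $k$ voters, which need not have a Condorcet winner. There are at most $(2N+1)^k$ distinct rows against any $N$ opponents, so the class does not shatter. It is finite-valued, so it does not have type I. Every such model therefore improves on the Borda reduction by a factor of order at least $1/\epsilon$.

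**Transitivity with a margin.** Take SST with $|p_{ij}-1/2|\ge\gamma$ for $i\ne j$. In any bump with $|b_\pm|<\gamma$, row $0$ lies entrywise between rows $-1$ and $1$, which forces the bump to vanish. The class has type III, in agreement with noisy sorting (Feige et al., 1994).

## A Proof of Lower Bound

We first record two devices used in both this appendix and the next.

*Ramsey's theorem.* An *$\eta$-approximate chain* is a sequence of arms with $|p_{ij}-\lambda|\le\eta$ for some $\lambda$ and all $i<j$. Color pairs by their rounded entries. Ramsey's theorem then shows that every sufficiently long sequence of arms contains an $\eta$-approximate chain of any prescribed length, with $\lambda$ in a fixed grid of mesh $\eta$.

*Passing to the limit.* Given larger and larger configurations with errors tending to zero, we first take a subsequence along which their finitely many scalar parameters converge. For each fixed size, we then delete arms and take a further subsequence along which the matrices converge. The limits lie in $\overline{\mathcal C}$ and share the same scalar parameters.

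We also need the standard change of measure. It follows from the chain rule and data processing, as in Lemma 1 of Kaufmann et al. (2016).

**Lemma 2.** Run an algorithm with finite expected stopping time in two environments $\mathbb P$ and $\mathbb P'$. Suppose the conditional laws of each observation agree, except at duels in a set $V$, where their KL divergence is at most $D$. If $N_V$ counts the duels in $V$, then every event $\mathcal E$ determined at stopping satisfies
$$D\,\mathbb E[N_V]\ge \mathrm{kl}(\mathbb P(\mathcal E),\mathbb P'(\mathcal E))\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2 .$$

Here $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ is the Bernoulli divergence.

*Proof of Theorem 1.*

**Step 1: We may use matrices from $\overline{\mathcal C}$.** The law of any fixed number of steps of an algorithm is continuous in $P$. An answer that is wrong for $P$ is wrong for all nearby matrices. Truncating the run, taking limits in $P$, and then removing the truncation shows that bounds on error probability and expected cost extend from $\mathcal C$ to $\overline{\mathcal C}$.

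**Step 2: The hard instances.** In each case we construct a base environment containing a chain, and a set $R$ of $\lfloor n/8\rfloor$ consecutive arms of that chain, numbered in order. For each $i\in R$ we construct $k$ alternatives. They change only the duels of $i$ against $k$ disjoint sets of opponents, one set per alternative, with divergence at most $D$ per duel. In each alternative, with probability at least $1-1/n$,
$$s_i-s_j\ge2\epsilon-|i-j|/n\qquad\text{for all }j\in R\setminus\{i\}.\tag{1}$$

For bumps we use Definition 3 with $t=n$. By keeping a suitable interval of $\{-n,\dots,n\}$, we can put the bumped arm anywhere in a chain, or omit it, while keeping the same matrix on $U$. Before the bump, scores along the chain differ by at most $|i-j|/n$. The bump changes each other arm's score by at most $1/n$. So (1) holds for large $n$ if the bump raises $s_i$ by at least $3\epsilon$.

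If the bumps constructed below lower the score instead, we transpose the class. This preserves $T_{\mathcal C}$ and leaves a reversible class unchanged.

(a) If $|b_0|=a$, let the chain be $R$ and let all other arms lie in $U$. Otherwise let the chain contain all $n$ arms. Take $R$ at its end if $|b_-|=a$, and at its start otherwise. In every case, at least $7n/8$ entries of row $i$ move by $a$ in a common direction. Its score therefore moves in that direction by at least $3a/4\ge3\epsilon$. Here $k=1$ and $D=Ca^2$.

(b) Keep $k=\lfloor|b|/(12\epsilon)\rfloor$ blocks of size $\lfloor n/(2k)\rfloor$, and put the other arms in the chain. A bump on one block moves the score by at least $|b|/(4k)\ge3\epsilon$. Here $D=C$.

(c) Say $\alpha<\beta$. Take chains of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with $R$ in the first. In the base environment, the entries of $Z$ are independent and uniform on $\{\alpha,\beta\}$. In the alternative for $i$, each entry of row $i$ equals $\beta$ with probability $1/2+8\epsilon/(\beta-\alpha)$. This raises its expected score by at least $4\epsilon$, and Hoeffding's inequality gives (1) for large $n$.

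In this case we let every duel also reveal its matrix entry. Only the first duel at each entry of row $i$ then contributes divergence, so $k=1$ and $D=C\epsilon^2$.

**Step 3: Counting duels.** For ranking, split $R$ into consecutive pairs. In each pair choose an arm $i$ that is ranked after its partner with base probability at least $1/2$. By (1), this event has probability at most $2/n$ in each alternative for $i$. Lemma 2 gives $\mathbb E[N_V]\ge c\log n/D$ for each of the corresponding $k\lfloor n/16\rfloor$ sets $V$. A duel belongs to at most two of these sets, so
$$T_{\mathcal C}(n,\epsilon)\ge c\,k\,n\log n/D .$$

For the winner, take $n\ge8m/\epsilon$ and let $A$ be $m$ consecutive arms of $R$. For at least $m-1$ arms $i\in A$, the event that $i$ is not returned has base probability at least $1/2$. By (1), it has probability at most $2/m$ in each alternative for $i$. The same count gives $W_{\mathcal C}(m,\epsilon)\ge c\,k\,m\log m/D$.

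If all base entries equal $1/2$ and the bump raises the score, then the bumped arm is the only $\epsilon$-winner among all arms. The argument then applies with all arms as contenders, as claimed in Section 4.4.

**Step 4: Nondegenerate classes have a dense bump.** For some $\sigma>0$, there are arbitrarily large matrices with an arm $x$ satisfying $|s_x-1/2|\ge\sigma$. At least $\sigma n$ opponents then have $|p_{xu}-1/2|\ge\sigma/2$. Apply the pigeonhole principle and Ramsey's theorem to these opponents, and pass to the limit. We obtain $\beta\ne1/2$ and arbitrarily long $\lambda$-chains, together with an arm that beats every member with probability $\beta$.

In such a chain of length $3t$, insert this arm after the first $t$ members, and call the last $t$ members $U$. The result is a matrix $Q_t$ with
$$\alpha=\lambda,\qquad b_-=\beta-1+\lambda,\qquad b_+=b_0=\beta-\lambda .$$
Since $b_-+b_+=2\beta-1\neq0$, this is a dense bump. ∎

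## B Proof of Upper Bound

We begin with the consequences of excluding each obstruction.

**Lemma 3.** Let $\alpha\ne\beta$. Suppose that for all $k$ and $\eta>0$, some $P\in\mathcal C$ has a set $R$ of $k$ arms such that every vector in $\{\alpha,\beta\}^R$ is entrywise within $\eta$ of $(p_{iu})_{i\in R}$ for some $u\notin R$. Then $\mathcal C$ shatters.

*Proof.* Fix an $r\times q$ array $Z$ and $\eta<|\alpha-\beta|/2$. Choose $N$ so that every sequence of $N$ arms contains an $\eta$-approximate chain of length $q$. The hypothesis passes to subsets of $R$, so we may take $R$ to be an $\eta$-approximate chain of length $r\binom Nq+N$.

Assign disjoint $r$-element subsets of $R$ to the $q$-element subsets $I$ of $\{1,\dots,N\}$. Choose opponents $u_1,\dots,u_N$ so that, for every $I$, the arms assigned to $I$ play $(u_j)_{j\in I}$ according to $Z$, up to $\eta$. Use the remaining $N$ arms of $R$ to give the $u_j$ different patterns, which makes them distinct. For some $I$, the sequence $(u_j)_{j\in I}$ is an $\eta$-approximate chain. Thus $Z$ appears, up to $\eta$, between two approximate chains.

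Apply this with $\eta=1/k$ to an array containing every $k\times k$ pattern as a diagonal block, and pass to the limit. ∎

Define $\operatorname{dist}(i,j)^2=n^{-1}\sum_u(p_{iu}-p_{ju})^2$.

**Lemma 4.** If $\mathcal C$ does not shatter, then for each $\theta>0$ there is a $K$ such that no matrix in $\mathcal C$ has $K$ arms at pairwise distance greater than $\theta$.

*Proof.* Suppose there are arbitrarily large such families. Color each increasing $j$-tuple of a family by the law of $(p_{i_1u},\dots,p_{i_ju})$ for uniform $u$, rounded to a finite partition of Prokhorov mesh $1/k$. Apply the hypergraph Ramsey theorem for $j=1,\dots,k$. We obtain $k$ arms for which, for each $j\le k$, all increasing $j$-tuples have laws within $1/k$ of one another.

A subsequential weak limit as $k\to\infty$ gives a sequence $X_1,X_2,\dots$ whose law is unchanged by passing to subsequences, with $\mathbb E(X_1-X_2)^2\ge\theta^2$. By Ryll-Nardzewski's theorem, such a sequence is conditionally i.i.d. given a random probability measure $\nu$ (Kallenberg, 2005, Theorem 1.1).

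Choose $(\alpha,\beta)$ in the support of $(X_1,X_2)$ with $\alpha\ne\beta$. Let $I$ and $I'$ be their open $\eta$-neighborhoods. Then $\mathbb E[\nu(I)\nu(I')]>0$, so $\mathbb E[\nu(I)^r\nu(I')^{r'}]>0$ for all $r,r'$. Every finite pattern of memberships in $I$ and $I'$ therefore has positive probability.

By the portmanteau theorem, each pattern of a fixed length is eventually realized by a fraction of opponents bounded away from zero. The matrices grow, so one of these opponents lies outside the arms concerned. Lemma 3 gives a contradiction. ∎

From now on $\mathcal C$ has type II or III, and $a$ is as in Section 4.

**Lemma 5.** For each $\xi\in(0,a]$ there is an integer $t_\xi$ such that, for every template, every $t_\xi$-feasible $g$ has fewer than $t_\xi$ points $u$ with $\xi\le|g(u)-f(u)|\le a$.

*Proof.* Otherwise there is a counterexample with $t=r^3$ for every $r$. Divide $[0,1]$ into $r$ equal cells. Keep $r$ of the offending points on which $(f,g)$ lies in a single pair of cells. In the witness, keep $r$ negative arms on which $p_{0i}$ lies in a single cell, and likewise $r$ positive arms.

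Passing to the limit gives a dense bump with $|b_\pm|\le a$ and $\xi\le|b_0|\le a$. This contradicts the choice of $a$. ∎

**Lemma 6.** In type III there is an integer $t_0$ such that every template has a distribution $w$ with $w(S(g))\ge1/t_0$ for all $t_0$-feasible $g$ satisfying $|S(g)|\ge t_0$.

*Proof.* Suppose not. Fix a large $r$, and put $q=r^5$ and $t=4q^3t_{1/q}$. Take a template for which the assertion fails at $t$. There are finitely many possible sets $S(g)$. By the minimax theorem, there is a finitely supported distribution on $t$-feasible vectors with $|S(g)|\ge t$ under which
$$\mathbb P(u\in S(g))<1/t\qquad\text{for every }u .$$

Draw $g_1,\dots,g_q$ independently from it, and let $U_k$ be a uniform $q$-subset of $S(g_k)$. Fix $j\ne k$. The set $U_k$ meets $S(g_j)$ with probability at most $q/t$. By Lemma 5, it meets $\{1/q\le|g_j-f|\le a\}$ with probability at most $qt_{1/q}/t$. Summed over all pairs, these probabilities total at most $1/2$. So there is an outcome with
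$$|g_k-f|>a\ \text{ on }U_k,\qquad |g_j-f|<1/q\ \text{ on }U_k\quad(j\ne k).$$
In particular the $U_k$ are disjoint.

Use the cells from the proof of Lemma 5. In each $U_k$, keep $r$ points on which $(f,g_k)$ lies in a single pair of cells. In the witness for $g_k$, keep $r$ arms on each side on which $p_{0i}$ lies in a single cell. Each $k$ now determines four cells. Keep $r$ indices $k$ that determine the same four.

All the witnesses are within $1/t$ of the same array $H$ on $U$. Passing to the limit therefore gives $\lambda,\alpha,b,b_\pm$, with $|b|\ge a$ and $|b_\pm|\le a$, such that for every $t'$ a single $H'$ on $t'$ blocks of size $t'$ satisfies
$$Q_{t'}(H',\lambda,\alpha;b_-,b_+,b\mathbf 1_{U_k})\in\overline{\mathcal C}\qquad\text{for all }k\le t' .$$

Take $k=1$ and delete every block except $U_2$. This shows that $(b_-,b_+,0)$ is a dense bump of size at most $a$, unless $b_-=b_+=0$. Hence $b_\pm=0$, and the displayed matrices form a sparse bump. This contradicts type III. ∎

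*Proof of Lemma 1.* Take $t=t_\epsilon$ in type II and $t=\max(t_\epsilon,t_0)$ in type III. By Lemma 5, every $t$-feasible $g$ satisfies
$$\frac1{|U|}\sum_u|g(u)-f(u)|\le\epsilon+\frac{t}{|U|}+\frac{|S(g)|}{|U|}\le2\epsilon+\frac{|S(g)|}{|U|}.$$
So the uniform distribution works with $\rho=\epsilon$.

In type III, when $1/t_0>\epsilon$, use instead the distribution of Lemma 6 with $\rho=1/t_0$. Then $w(S(g))<\rho$ forces $|S(g)|<t_0\le\epsilon|U|$. ∎

**Lemma 7.** Let $r\le1$ and $\ell\ge1$. Screen$(x,\pi,f,r,\ell)$ always uses at most $C\ell/r^2$ duels. Furthermore:

- (i) If $\pi\{u:|p_{xu}-f(u)|>a\}\ge r$, it accepts with probability at most $e^{-\ell}$.
- (ii) If $\pi\{u:|p_{xu}-f(u)|>a/4\}\le r/16$, it rejects with probability at most $e^{-\ell}$ and uses at most $C\ell/r$ duels in expectation.

*Proof.* The first claim holds because $J\le C/r$. By Hoeffding's inequality, the win rate over $j$ batches differs from $p_{xu}$ by more than $a/4$ with probability at most $2e^{-4j}$.

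An opponent with $|p_{xu}-f(u)|>a$ therefore causes an alarm with probability at least $1/2$. An opponent with $|p_{xu}-f(u)|\le a/4$ takes at most two batches in expectation, and causes an alarm with probability at most $2e^{-4J}\le r/16$.

So a trial ends in an alarm with probability at least $r/2$ in case (i) and at most $r/8$ in case (ii). Chernoff's bounds give error probabilities $e^{-Nr/16}$ and $e^{-Nr/24}$, both at most $e^{-\ell}$. In case (ii), the expected number of batches per trial is at most $2+Jr/16\le3$. ∎

*Proof of Theorem 2.* If $m\le M$, only line 4 runs, at cost at most $B\ell^2$, and Hoeffding's inequality gives the claim. Assume $m>M$. Choose $\zeta>0$ so that
$$\sqrt{3\zeta}+\zeta\le\frac1t,\qquad\frac{128\zeta}{a^2}\le\frac{\epsilon^2\rho}{96},$$
and put $\theta=\epsilon^3\zeta$. Let $\mathcal G$ be the event that all estimates in line 2 are accurate. On $\mathcal G$,
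$$e_F(u)\le3\zeta\qquad\text{for all }u\in U_F.\tag{2}$$

**Step 1: The constants $L,\Lambda,N_1$ can be chosen so that $\mathbb E\sum_x e(x,F_x)\le\theta m$.**

The sum defining $e$ has at most $q=(4t+1)^2$ terms, each at most 1. Choose $\eta$ with $q\eta^2\le\theta/4$, and let $\Lambda$ have mesh $\eta$. Call a sequence of $4t+1$ arms *tight* if it is an $\eta$-approximate chain with value in $\Lambda$ and all its pairwise distances are at most $\eta$.

Color pairs of arms by their rounded entry and by whether their distance exceeds $\eta$. By Ramsey's theorem and Lemma 4, there is an $N$ such that any $N$ arms contain a tight sequence. Hence, in any set of arms, fewer than $N$ fail to be the middle of a tight sequence within that set. Otherwise the failing arms would themselves contain a tight sequence, whose middle arm would not be failing.

Let $x$ be uniform in $A\setminus Y$. Given the set $Y\cup\{x\}$, the arm $x$ is uniform in it. Thus
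$$\mathbb E\min_Fe(x,F)\le q\eta^2+\frac{qN}{L+1}\le\frac\theta2$$
for a suitable $L$. The number of frames is now bounded in terms of $\mathcal C$ and $\epsilon$. Choose $N_1$ so that $\mathbb E\max_F|\widehat e(x,F)-e(x,F)|\le\theta/4$. Then $\mathbb E\,e(x,F_x)\le\theta$.

**Step 2: The estimates are accurate.**

Consider the intersection of the following events:

- $\mathcal G$ holds;
- every $x\in A$ has $|M^{-1}\sum_{u\in U_0}p_{xu}-s_x|\le\epsilon$;
- no screening test in case (i) of Lemma 7 accepts;
- every estimate in line 4 is accurate to within $\epsilon$.

Hoeffding's inequality also holds for sampling without replacement. The intersection therefore fails with probability at most $e^{-\ell}+me^{-\ell}+4me^{-2\ell}\le\delta$.

On this intersection, suppose $x\in A_F$ is accepted. Each of the three components of $\pi$ gives mass less than $\rho/2\le1/2$ to $\{u:|p_{xu}-f(u)|>a\}$. So on each side of the frame, at least $t$ arms satisfy $|p_{xy_i}-f(y_i)|\le a$.

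By (2), the terms of $e$ not involving $x$ are each at most $3\zeta$. Hence, for nonzero $i<j$ and $u\in U_F$,
$$|p_{y_iy_j}-\lambda|\le1/t,\qquad |p_{y_iu}-f(u)|\le1/t ,$$
where the second bound holds for every nonzero $i$. The submatrix of $P$ on $x$, the $2t$ selected frame arms and $U_F$ is thus a witness that $g=(p_{xu})_{u\in U_F}$ is $t$-feasible.

We also have $w(S(g))<\rho$ and $|U_F|\ge M/2\ge t/\epsilon$. By Lemma 1, $|g-f|$ averages at most $3\epsilon$ over $U_F$. The points of $U_0\setminus U_F$ contribute at most $2\epsilon$ to the error, and sampling $U_0$ contributes at most $\epsilon$. So $|\widehat s_x-s_x|\le6\epsilon$.

**Step 3: Few arms are expensive.**

On $\mathcal G$, an unusable frame has $e_F(u)>\zeta$ for more than $2\epsilon M-L\ge\epsilon M$ points of $U_0$. The number of arms assigned to unusable frames is then at most
$$\frac1{\epsilon\zeta}\sum_F|A_F|\,\frac1M\sum_{u\in U_0}e_F(u).$$
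Since $U_0$ is independent of line 1, Step 1 bounds the expectation of this quantity by $\theta m/(\epsilon\zeta)=\epsilon^2m$.

Now let $F$ be usable. On $\mathcal G$, inequality (2) shows that every $u$ in the support of $\pi$ satisfies
$$\frac1{|A_F|}\sum_{x\in A_F}(p_{xu}-f(u))^2\le6\zeta+2\zeta^2\le8\zeta .$$
By Markov's inequality, the average over $x\in A_F$ of $\pi\{u:|p_{xu}-f(u)|>a/4\}$ is at most $128\zeta/a^2\le\epsilon^2\rho/96$. A second application shows that all but an $\epsilon^2$ fraction of $A_F$ satisfy case (ii) of Lemma 7 with $r=\rho/6$.

**Step 4: Sample complexity.**

Line 1 costs at most $Bm$, and line 2 costs at most $B\ell^3$. Since $\rho\ge\epsilon$, no arm costs more than $C\ell/\epsilon^2$ in lines 3 and 4.

The exceptional arms of Step 3 therefore cost at most $Cm\ell$ in expectation, and the arms in $Y\cup U_0$ cost at most $B\ell^2$. On $\mathcal G$, every other arm costs at most $C\ell/\rho+Ce^{-\ell}\ell/\epsilon^2$ in expectation. Failure of $\mathcal G$ contributes at most $Cme^{-\ell}\ell/\epsilon^2$. Summing, and using $me^{-\ell}\le1$, proves the theorem. ∎

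*Proof of Corollary 1.* Use rounds $r=1,\dots,r^*$, where $r^*=\lceil\log_2(2/\epsilon)\rceil$. In round $r$, estimate the surviving scores to within $2^{-r}$ by Theorem 2, with $\delta=1/(nr^*)$. Keep the arms whose estimates are within $2^{1-r}$ of the largest. At the end, return an arm with the largest estimate.

If all estimates are accurate, a Borda winner survives and the output is an $\epsilon$-winner. Moreover, arm $i$ enters round $r$ only if $2^r\le8/\max(\Delta_i,\epsilon)$. Round $r$ costs $C2^r\log n$ per surviving arm, plus at most $Bn$ in total. Summing the geometric series gives the bound. Inaccurate estimates occur with probability at most $1/n$, so their contribution is absorbed in $Bn$. ∎

## C Proof of Theorem 4

Let $\ell=\log(10n/\delta)$. By Hoeffding's inequality and a union bound, $O(\ell/\gamma^2)$ duels per entry suffice to read all requested entries exactly, with failure probability at most $\delta/3$. It remains to count the entries read.

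**Step 1: A short, shallow tree.** Read all rows against $O(\ell/\epsilon)$ independent uniform opponents, and let $\widehat h$ be the empirical version of $h$. By Chernoff's bounds, with probability at least $1-\delta/3$ all pairs satisfy
$$h\le2\widehat h+\epsilon,\qquad\widehat h\le2h+\epsilon .$$
Number the arms $0,\dots,n-1$ in depth-first order of a minimum spanning tree for $\widehat h$. The path through them in this order has $\widehat h$-length at most $2(2\omega(P)+n\epsilon)$.

Join each $k>0$ to the number obtained by erasing the lowest 1 in its binary expansion. This tree has depth at most $D=\lceil\log_2n\rceil$. Edges with the same index difference span disjoint stretches of the path. By the triangle inequality, the total $\widehat h$-length of the tree is $O(D(\omega(P)+n\epsilon))$.

**Step 2: Estimating differences.** For a tree edge $(i,j)$ and a fresh uniform opponent $u$, the variable $p_{iu}-p_{ju}\in[-1,1]$ has mean $s_i-s_j$ and variance at most $2\widehat h(i,j)+\epsilon$. By Bernstein's inequality,
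$$O\big(D^2\ell\,(\widehat h(i,j)+\epsilon)/\epsilon^2\big)$$
samples per edge estimate all these means to within $\epsilon/(2D)$, with probability at least $1-\delta/3$.

Summing along the tree estimates each $s_i-s_0$ to within $\epsilon/2$, and sorting gives an $\epsilon$-ranking. The number of entries read is $O(\ell^4(n/\epsilon+\omega(P)/\epsilon^2))$.

**Step 3: Bounding $\omega(P)$.** Say that the rows shatter a set of columns if each column can be given two distinct values so that every combination of these values occurs in some row.

Suppose arbitrarily large sets are shattered within the class. Since $\Sigma$ is finite, there is one pair of values with which sets of size $2k$ are shattered for all $k$. On half of such a set, each pattern occurs in at least $2^k>k$ rows, hence in a row outside that half. Lemma 3 and $p_{iu}=1-p_{ui}$ then show that the class shatters.

So in a class that does not shatter, shattered sets have size at most some $d_0\ge1$. Natarajan's lemma (1989) then bounds the number of distinct rows on any $N$ columns by $(N|\Sigma|^2)^{d_0}$.

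If $j\geq 2$ arms are pairwise at $h$-distance at least $\eta$, then $\lceil2\eta^{-1}\log j\rceil$ random columns separate them all with positive probability. Hence $\eta\le Cj^{-1/d_0}\log j\le C'j^{-1/d}$, where $d=d_0+1$. Repeatedly join a closest pair of remaining arms and remove one of the two. This builds a spanning tree of weight at most
$$C'\sum_{j\le n}j^{-1/d}=O(n^{1-1/d}).\qquad∎$$
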